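# How Many Divisions Does a Query Need? On the Hierarchy Between Polynomial and Rational Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial and rational Graph Neural Networks (GNNs) differ by a single operation, division. We ask how many divisions a GNN needs to express a logical query uniformly, when additions, multiplications, dimension and iterations are not charged. The answer is governed by nested negation. Iterating the known fragment RGC2 gives a hierarchy $\mathrm{RGC2}_0\subsetneq\mathrm{RGC2}_1\subsetneq\cdots$ that exhausts GC2, and $k$ divisions express level $k$. For counting-free queries this is exact: such a query can be expressed with $k$ divisions if and only if it lies in level $k$, and $k$ arbitrary combine functions can do no better. We then restrict the input graphs. On a subgraph-closed class, polynomial GNNs express all of GC2 if and only if the class has tree rank at most two. On a subgraph-closed class of forests of tree rank $d\ge2$, exactly $d-2$ divisions are needed. With cycles, tree rank three can already require unboundedly many.

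## 1 Introduction

A GNN alternates between summing over neighbors and applying a combine function at each vertex. It expresses a query *uniformly* if one network decides the query on graphs of every size. With ReLU activations, the first-order queries expressible in this way are those of GC2, also called graded modal logic (Barceló et al., 2020). Kuusisto & Lutz (2026) survey the subject.

One line of work asks what changes with the activation. Piecewise polynomial GNNs of fixed size confuse certain trees of height two (Khalife & Basu, 2026). Sigmoid GNNs miss some GC2 queries (Khalife & Tonelli-Cueto, 2025). Barceló et al. (2026) compare ReLU with eventually constant activations. Our starting point is Anonymous (2027), who shows that polynomial GNNs cannot express "all neighbors have degree at least two". That paper also considers the fragment RGC2, in which no negation occurs under a quantifier, and conjectures that it is the logic of rational GNNs. The fragment appears in Khalife (2023) as well, with the remark that polynomial GNNs express it.

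These works treat polynomial and rational GNNs as two classes, but there is a natural scale between them. In a feedforward rational network, all divisions can be merged into one by taking a common denominator. In a GNN this fails, because a sum over arbitrarily many neighbors has no common denominator of bounded degree. Anonymous (2027, Remark B.7) records this as an obstacle to a proof. We take it as a reason to count: *how many divisions does a query need, and on which graphs can they be avoided?*

**Main contributions.**

1. Each level of negation under a quantifier costs at most one division (Theorem 3.1). In particular, rational GNNs express all of GC2, so the conjecture above fails as stated.
2. For every $k$, we determine exactly which counting-free queries can be expressed with $k$ divisions (Theorem 3.2). The hierarchy is strict, and depth $d$ costs $d-1$ divisions in the worst case (Theorem 3.3).
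3. We characterize the subgraph-closed classes on which no division is needed, and find the exact number on every subgraph-closed class of forests (Theorem 3.5).

The third result uses the *tree rank* of Gajarský et al. (2024). They proved that first-order quantifier alternation collapses on a subgraph-closed class exactly when its tree rank is bounded. We show that the analogue for divisions holds on forests and fails in general (Proposition 3.6). To our knowledge, the number of divisions in a GNN has not been studied before.

Section 2 fixes definitions, Section 3 states the results, and Section 4 explains the arguments. Section 5 discusses what remains open. The appendices contain complete proofs.

## 2 Preliminaries

### 2.1 Graph Neural Networks

Graphs are finite, simple and undirected, with a coloring $\lambda:V\to[\ell]$. For a function $f$ on vertices, put $(Af)(v)=\sum_{w\in N(v)}f(w)$. A GNN with $T$ iterations computes embeddings $\xi^t(v)\in\mathbb R^{d_t}$ by
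$$\xi^0(v)=e_{\lambda(v)},\qquad \xi^{t+1}=\mathsf{comb}_t(\xi^t,A\xi^t).$$

**Definition 2.1.** A GNN has *$k$ free iterations* if all but at most $k$ of its combine functions are polynomial maps. The others may be arbitrary functions. It has *$k$ divisions* if, moreover, each of the others is a polynomial map divided by a scalar polynomial that does not vanish on the inputs encountered.

Every rational map has this form. A division is counted once in the network, although every vertex executes it. Polynomial GNNs are those with no division.

### 2.2 The logic GC2 and its negation hierarchy

Write $\Diamond_n\phi$ for $\exists^{\ge n}y\,(E(x,y)\wedge\phi(y))$, and $\Diamond$ for $\Diamond_1$. GC2 is generated from the color atoms by $\neg$, $\wedge$ and the $\Diamond_n$. The *depth* of a formula is its nesting depth of quantifiers. A query is *counting-free* if it can be written with $\Diamond$ as the only quantifier.

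A GNN with scalar output *expresses $Q$ uniformly* if, for some $\epsilon<1/2$, its output is at least $1-\epsilon$ wherever $Q$ holds and at most $\epsilon$ elsewhere. It expresses $Q$ *on a class* $\mathcal C$ of uncolored graphs if this holds on all colorings of graphs in $\mathcal C$.

**Definition 2.2.** Let $\Omega_0$ be the closure of the color atoms under $\wedge$ and the $\Diamond_n$. Let $\mathrm{RGC2}_k$ be the Boolean closure of $\Omega_k$, and let $\Omega_{k+1}$ be the closure of $\mathrm{RGC2}_k$ under $\wedge$ and the $\Diamond_n$.

Thus $\mathrm{RGC2}_0=\mathrm{RGC2}$. Every query of depth $d\ge1$ is equivalent to one in $\mathrm{RGC2}_{d-1}$.

**Example 2.3.** One division expresses "all neighbors have degree at least two":
$$\xi^1=\deg,\qquad \xi^2=\frac1{1+4(A\xi^1)^2(\xi^1-1)^2},\qquad \xi^3=1-A\xi^2 .$$
If $v$ has a neighbor of degree one, then $\xi^3(v)\le0$. Otherwise, since $A\xi^1(w)\ge\deg v$ for each neighbor $w$, we get $\xi^3(v)\ge3/4$. These embeddings are scalar, so the example contradicts Theorem 3.5 of Anonymous (2027), as well as the general inexpressibility claim of Khalife (2023). We use no result of those papers below.

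### 2.3 Tree rank

An *$r$-subdivision* replaces each edge by a path of length at most $r$. The *tree rank* $\operatorname{tr}(\mathcal C)$ is the supremum of the $d$ with the following property: for some $r$, every rooted tree with $d$ levels has an $r$-subdivision that is a subgraph of a member of $\mathcal C$ (Gajarský et al., 2024). A tree with $d$ levels has *height* $d-1$.

Classes of bounded degree have tree rank one. Stars, and the graphs $K_{2,n}$, have tree rank two. The hard instances $\mathcal T[k_1,\dots,k_m]$ of Anonymous (2027) have tree rank three.

## 3 Main Results

| Queries | Input graphs | Divisions needed |
|---|---|---|
| $\mathrm{RGC2}_k$ | all | at most $k$ |
| a counting-free $Q$ | all | least $k$ with $Q$ definable in $\mathrm{RGC2}_k$ |
| all of depth $d\ge1$ | all | $d-1$ |
| all of GC2 | subgraph-closed class | $0$ iff $\operatorname{tr}\le2$ |
| all of GC2 | subgraph-closed class of forests | $\max(\operatorname{tr}-2,0)$ |

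### 3.1 The logic of $k$ divisions

**Theorem 3.1.** *Every $\mathrm{RGC2}_k$ query is uniformly expressed by a GNN with $k$ divisions. Its coefficients can be chosen to be integers, and its denominators to be at least $1$ on all real inputs.*

These GNNs can also be written with the single activation $\sigma(x)=1/x$. With $u=x+\sqrt2$, the identities
$$u=\frac1{1/u},\qquad u^2+u=\frac1{1/u-1/(u+1)},\qquad 1+\frac1q=\frac1{1-1/(q+1)}$$
give the identity, the square and the reciprocal with two hidden layers each. No pole is met, since all values $x$ are rational and $q\ge1$.

**Theorem 3.2 (Exact logic).** *For a counting-free query $Q$ and $k\ge0$, the following are equivalent:*

1. *a GNN with $k$ divisions expresses $Q$ uniformly;*
2. *a GNN with $k$ free iterations expresses $Q$ uniformly;*
3. *$Q$ is equivalent to a formula of $\mathrm{RGC2}_k$.*

So for these queries, one division is worth as much as an iteration containing a ReLU network of any size, or even a discontinuous function.

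**Theorem 3.3 (Strictness).** *For every $k\ge0$ there is a counting-free query of depth $k+2$ on two colors that no GNN with $k$ free iterations expresses, even on trees of height $k+2$.*

**Remark 3.4.** Theorem 3.2 does not extend verbatim to counting. The query "all neighbors have degree exactly two" is expressed by $1-A((\deg-2)^2)$, but is not in RGC2. Indeed, $\Omega_0$ formulas stay true as a graph grows, so an RGC2 formula changes value only boundedly often along an increasing sequence of graphs. This query changes at every step if we alternately give $v$ a new neighbor and give that neighbor a leaf.

### 3.2 Restricted classes of graphs

Let $\operatorname{div}(\mathcal C)$ be the least $k$ such that every GC2 query, on any number of colors, is expressed on $\mathcal C$ by a GNN with $k$ divisions. It is $\infty$ if there is no such $k$.

**Theorem 3.5.** *Let $\mathcal C$ be closed under subgraphs.*

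1. *$\operatorname{div}(\mathcal C)\ge\operatorname{tr}(\mathcal C)-2$.*
2. *Polynomial GNNs express all of GC2 on $\mathcal C$ if and only if $\operatorname{tr}(\mathcal C)\le2$.*
3. *If $\mathcal C$ consists of forests, then $\operatorname{div}(\mathcal C)=\max(\operatorname{tr}(\mathcal C)-2,0)$.*

By item 2, the trees $\mathcal T[k_1,\dots,k_m]$ and their bounded subdivisions are the only obstruction for polynomial GNNs on such classes. The restriction to forests in item 3 cannot be dropped.

**Proposition 3.6.** *Some subgraph-closed class $\mathcal D$ has $\operatorname{tr}(\mathcal D)=3$ and $\operatorname{div}(\mathcal D)=\infty$.*

## 4 Proof Overviews

Polynomial iterations can make an integer nonzero exactly where an existential formula holds. Negation then calls for the test $[f=0]$, which we approximate by $1/(1+Wf^2)$. Because edges are undirected, each vertex can compute a scale $W$ that dominates all nearby degrees, so errors stay small under later sums. All tests of one level share a denominator. The last denominator is cleared, as in Beigel et al. (1995).

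The lower bounds produce inputs with *exactly equal* outputs. For polynomial GNNs on trees of height two, this goes back to Khalife & Basu (2026). The new difficulties are that a free iteration may reveal any difference already present, and that information also flows from the root to the leaves. We describe a subtree by its *response* to every possible signal from its parent. Among trees that agree before a given free iteration, the response varies polynomially until the next one. Each free iteration can then be defeated by one more level of interpolation. For Theorem 3.2 we perform these interpolations simultaneously along the nested simulation preorders of Groote & Vaandrager (1992).

On restricted classes, the saving comes from Prony's classical observation that a measure with few atoms is determined by few moments. If the neighbors of a vertex carry few distinct values, then counting those that pass a test costs no division. This handles tree rank two. In forests, we rank subtrees by a variant of the Strahler number. Children of lower rank are resolved at an earlier level, and children of equal rank are few.

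## 5 Discussion

Polynomial and rational GNNs are the ends of an infinite hierarchy. For counting-free queries, RGC2 describes its bottom level exactly, and each further division admits one more nested negation. Two problems remain open: the exact logic of $k$ divisions in the presence of counting, and the value of $\operatorname{div}$ on classes with cycles and tree rank at least three.

**Limitations.** We assume exact arithmetic and do not optimize size or number of iterations. The hard instances are very large. We report no experiments and make no claim about training.

## A Additional Definitions

**Types.** The *$m$-type* of a rooted colored tree consists of its root color and, for each $m$-type, the number of child subtrees of that type, capped at $m$. There are finitely many $m$-types of each height. The following fact is standard.

**Lemma A.1.** *If all thresholds of $\phi$ are at most $m$, then the $m$-type of a tree determines whether $\phi$ holds at its root.*

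*Proof.* The *trace* of a vertex is the sequence of $m$-types of the subtrees along the path from the root to it. It determines the color of the vertex, the trace of its parent, and the number of children with each trace, capped at $m$. By induction it determines the truth of every subformula. ∎

**Terms and tests.** Let $Z_0$ consist of the Boolean combinations of color atoms. For $j\ge1$, a *$j$-term* is built from integer constants and queries of $Z_{j-1}$, viewed as $0/1$ functions, using $+$, $\times$ and $A$. Terms are integer-valued. Let $Z_j$ consist of the Boolean combinations of tests $[f=0]$ with $f$ a $j$-term. Then $Z_{j-1}\subseteq Z_j$.

The *radius* of a term or query is the nesting depth of $A$ in its full defining expression. The value at $v$ of an expression of radius $s$ depends only on the ball of radius $s$ around $v$. It is also determined by the color of $v$ after $s$ rounds of color refinement.

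## B Proof of Theorem 3.1

The theorem follows from the next two statements.

**Lemma B.1.** $\mathrm{RGC2}_k\subseteq Z_{k+1}$.

*Proof.* By induction on $k$, the generators of $\Omega_k$ lie in $Z_k$. We assign to each $\phi\in\Omega_k$ a nonnegative $(k+1)$-term that is positive exactly where $\phi$ holds. For a generator take its indicator, and for a conjunction take the product. If $f$ is assigned to $\phi$, assign to $\Diamond_n\phi$ the $n$-th elementary symmetric polynomial of $(f(w))_{w\in N(v)}$, multiplied by $n!$. By Newton's identities this is an integer polynomial in $Af,\dots,A(f^n)$. ∎

**Proposition B.2.** *Every query of $Z_{k+1}$ is uniformly expressed by a GNN with $k$ divisions, integer coefficients, and denominators at least $1$.*

*Proof.* Define 1-terms by $W_0=2$, $V_r=W_r+AW_r$ and $W_{r+1}=V_r^2$. Then $W_r\ge2^{2^r}$, $W_1\ge\deg$, and
$$W_{r+1}(w)\ge W_r(v)^2\qquad\text{for }w\in N(v)\cup\{v\}.$$
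By induction, every term $f$ satisfies $|f|\le W_r$ for all large $r$. Our GNNs keep the colors in spare coordinates, so they can compute any $V_r$ exactly with polynomial iterations.

Call a finite tuple of functions *$j$-approximable* if, for every $r\ge1$, some GNN with $j$ divisions computes it with error at most $1/W_r(v)$ at every vertex $v$. We show that every tuple of $Z_j$ queries, and every tuple of $(j+1)$-terms, is $j$-approximable. Queries of $Z_0$ are computed exactly.

*From queries to terms.* Suppose $|f|,|g|\le W_r$, and both are known with error at most $1/W_{r+2}\le W_r^{-4}$. One polynomial iteration gives $f+g$ and $fg$ with error at most $(2W_r+1)W_r^{-4}\le1/W_r$. It gives $Af(v)$ with error at most $\deg(v)/W_r(v)^2\le1/W_r(v)$.

*From terms to queries.* Let $\tilde f_i$ approximate the $(j+1)$-terms $f_i$ within $1/W_{r+1}$, and put
$$b_i=\frac1{1+(V_r\tilde f_i)^2}.$$
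If $f_i=0$, then $0\le1-b_i\le1/W_{r+1}$. Otherwise $|\tilde f_i|\ge1/2$, so $0\le b_i\le4/W_{r+1}\le1/W_r$.

A Boolean combination of the tests $[f_i=0]$ is a multilinear integer polynomial $B$ in them. The value $B(b)$ approximates it within $O(1/W_r)$, and increasing $r$ absorbs the constant. All these values have the common denominator $q=\prod_i(1+(V_r\tilde f_i)^2)$, so together they cost one division. This completes the induction.

Finally, let $Q\in Z_{k+1}$. Compute the $\tilde f_i$ with $k$ divisions, with $r$ so large that $|B(b)-Q|\le1/4$. Output $(4B(b)-2)\,q$, which is a polynomial in $V_r$ and the $\tilde f_i$. It is at least $1$ where $Q$ holds and at most $-1$ elsewhere. ∎

## C Lower Bounds on Trees

Fix a GNN with $k$ free iterations. Extend its combine functions arbitrarily where they are undefined. After appending identity iterations if necessary, we may designate exactly $k$ iterations as free. They cut the times $0,\dots,T$ into consecutive *phases* $I_1,\dots,I_{k+1}$. For some $\delta\ge1$, the map $\mathsf{comb}_t$ is polynomial of degree at most $\delta$ whenever $t$ and $t+1$ lie in the same phase. Put
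$$D_0=1,\qquad D_{t+1}=\delta(1+D_t^2),\qquad D=D_T.$$

### C.1 Responses

A *signal* is a sequence $y=(y^0,\dots,y^T)$ with $y^t\in\mathbb R^{d_t}$. A *response* is a map $R$ from signals to signals such that, for each $j$ and $t\in I_j$:

- $R(y)^t$ depends only on $y^0,\dots,y^{t-1}$;
- when the entries of $y$ in earlier phases are fixed, $R(y)^t$ is a polynomial of degree at most $D_t$ in $(y^s)_{s\in I_j}$.

Responses form a real vector space $\mathcal F$. Let $\pi_j:\mathcal F\to\mathcal F$ be the linear projection that sets all output entries after phase $j$ to zero. Thus $\pi_0=0$ and $\pi_{k+1}$ is the identity.

For a color $c$ and $L\in\mathcal F$, let $\Phi_c(L)$ map $y$ to the signal $x$ given by
$$x^0=e_c,\qquad x^{t+1}=\mathsf{comb}_t\big(x^t,\;y^t+L(x)^t\big).\tag{1}$$
It is immediate from (1) that
$$\pi_j\Phi_c(L)=\pi_j\Phi_c(\pi_jL).\tag{2}$$

**Lemma C.1.** *$\Phi_c$ maps $\mathcal F$ to itself. Let $1\le j\le k+1$, and let $L(z)$ be a polynomial of degree at most $E$ in $z\in\mathbb R^n$, with coefficients in $\mathcal F$, such that $\pi_{j-1}L(z)$ is constant. Then $\pi_j\Phi_c(L(z))$ is a polynomial of degree at most $DE$, whose image under $\pi_{j-1}$ is constant.*

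*Proof.* First let $L(z)$ be affine, and fix the entries of $y$ before phase $j$. Then $x^t$ is fixed up to and including the first time of $I_j$.

We claim that for $t\in I_j$, the entry $x^t$ is a polynomial of degree at most $D_t$ jointly in $z$ and $(y^s)_{s\in I_j}$. If this holds up to time $t$, then $L(z)(x)^t$ has degree at most $1+D_t^2$. So if $t+1\in I_j$, then $x^{t+1}$ has degree at most $D_{t+1}$.

Applied to constant families, the claim shows that $\Phi_c(L)\in\mathcal F$. It also gives the degree bound for affine families. The coefficients lie in $\mathcal F$ because, by interpolation, they are linear combinations of values. For general $E$, treat each nonconstant monomial as a new variable. The last assertion follows from (2). ∎

For a rooted tree $U$ with root color $c$, define its *load* and its *response* recursively by
$$L(U)=\sum_{U'\text{ a child subtree}}R(U'),\qquad R(U)=\Phi_c(L(U)).$$
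By induction from the leaves, the sequence of embeddings at a vertex is the response of its subtree to the sequence at its parent. The output at the root of $U$ is therefore $R(U)(0)^T$. In particular, trees with equal responses receive equal outputs.

### C.2 Proof of Theorem 3.3 and Theorem 3.5(1)

Put $d=k+2$ and fix lengths $r_1,\dots,r_{d-1}\in[r]$. Let $K=D^r+1$. For $0\le i\le K$, define trees as follows.

- $X_1(i)$ is a root with $i$ red leaves and $K-i$ blue leaves.
- $Y_j(i)$ is $X_j(i)$ with a path of $r_j-1$ new vertices placed above its root.
- $X_{j+1}(i)$ is a root with $i\binom Ka$ child copies of $Y_j(a)$ for each even $a$, and $(K-i)\binom Ka$ copies for each odd $a$, where $0\le a\le K$.

Let $c(h)$ be blue if $h\equiv1,2\pmod4$, and red otherwise. Give each vertex at height $h\ge1$ the color $c(h)$.

*The query.* Put $\phi_0=\mathsf{Red}$. Let $\phi_{h+1}=\neg\Diamond(c(h)\wedge\phi_h)$ if $h+1$ is the height of some $X_j$, and $\phi_{h+1}=\Diamond(c(h)\wedge\phi_h)$ otherwise. Since $c(h+2)\ne c(h)$, only children can witness this quantifier at height $h+1$. The tree $X_{j+1}(i)$ has a child $Y_j(0)$ exactly when $i>0$. By induction, the formula of the appropriate height holds at the root of $X_j(i)$ exactly when $i=0$. The resulting query for $X_d$ depends on the lengths, but not on $K$ or the GNN.

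*The responses.* We claim that $L(X_j(i))$ is affine in $i$, with constant image under $\pi_{j-1}$. This is clear for $j=1$. Suppose it holds for some $j\le k+1$. Applying Lemma C.1 and (2) a total of $r_j$ times shows that $\pi_jR(Y_j(i))$ is a polynomial in $i$ of degree at most $D^{r_j}<K$. The load of $X_{j+1}(i)$ is affine in $i$, with slope
$$\sum_{a=0}^K(-1)^a\binom Ka R(Y_j(a)).$$
This is a $K$-th finite difference, so $\pi_j$ annihilates it. The claim follows.

For $j=d$ the projection $\pi_{j-1}$ is the identity. Hence $X_d(0)$ and $X_d(1)$ receive the same output, although the query separates them. Taking all lengths equal to $1$ proves Theorem 3.3.

Now suppose $\operatorname{tr}(\mathcal C)\ge k+3$. For some $r$ and every $m$, the class contains an $r$-subdivision of the complete $mr^d$-ary tree of height $d$. Working upward, keep at each branching vertex $m$ branches with the same sequence of path lengths. This leaves a subdivided complete $m$-ary tree whose path lengths depend only on the level. One sequence of lengths occurs for infinitely many $m$. Shorten the bottom paths to single edges by deleting vertices. By closure under subgraphs, $\mathcal C$ contains the trees $X_d(i)$ for one fixed choice of lengths and every $K$. Hence $\operatorname{div}(\mathcal C)>k$. ∎

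### C.3 Proof of Theorem 3.2

Theorem 3.1 gives (3)⇒(1), and (1)⇒(2) is trivial. We prove (2)⇒(3).

Let $\mathcal T_h$ be the finite set of 1-types of height at most $h$. A 1-type is a color together with a set of child types. Define the nested simulation preorders $\preceq_j$, with associated equivalences $\approx_j$, as follows. The relation $X\preceq_0Y$ always holds. For $j\ge1$, $X\preceq_jY$ means that

- $X$ and $Y$ have the same color,
- $X\approx_{j-1}Y$, and
- every child of $X$ is $\preceq_j$ some child of $Y$.

**Lemma C.2.** *For every $h$ there are finite nonempty sets $S(X)$ of trees of 1-type $X$, for $X\in\mathcal T_h$, with the following property. Writing $R_j(X)=\{\pi_jR(U):U\in S(X)\}$, for $0\le j\le k+1$:*

*(a) if $X\approx_jY$, then $R_j(X)=R_j(Y)$;*

*(b) if $X\preceq_jY$, then $R_j(X)\subseteq\operatorname{span}_{\mathbb Q}R_j(Y)$.*

*Proof.* Both statements are trivial for $j=0$. For $h=0$, take single vertices. Suppose the sets are given for $\mathcal T_h$. We construct new sets for $\mathcal T_{h+1}$, regarding $\mathcal F$ as a vector space over $\mathbb Q$.

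*Step 1: cones of loads.* For $X\in\mathcal T_{h+1}$, let $G_j(X)$ be the union of the sets $R_j(X')$ over the $\preceq_j$-maximal children $X'$ of $X$. Let $M_j(X)$ be its rational span. By (b), this finite-dimensional space contains $R_j(X')$ for every child $X'$.

Let $C_j(X)$ be the set of combinations of all elements of $G_j(X)$ with strictly positive rational coefficients, an empty combination being $0$. It is open in $M_j(X)$, being the image of an open orthant under a linear surjection. We need four facts.

(i) *If $X\approx_jY$, then $G_j(X)=G_j(Y)$* (for $j\ge1$). Each child of either type lies below a child of the other. Their maximal children therefore represent the same $\approx_j$-classes, and (a) applies.

(ii) *If $X\preceq_jY$, then $M_j(X)\subseteq M_j(Y)$.* This follows from (b).

(iii) *$C_{j-1}(X)\subseteq\pi_{j-1}C_j(X)$.* Each child lies $\preceq_j$-below a $\preceq_j$-maximal child, to which it is $\approx_{j-1}$-equivalent. By (a),
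$$G_{j-1}(X)\subseteq\pi_{j-1}G_j(X)\subseteq M_{j-1}(X).$$
Let $g$ be the sum of the elements of $G_j(X)$, and let $p\in C_{j-1}(X)$. For small rational $\varepsilon>0$, the point $p-\varepsilon\pi_{j-1}g$ lies in $C_{j-1}(X)$. Lift it to a nonnegative combination of $G_j(X)$, and add $\varepsilon g$.

(iv) *Each $p\in C_{k+1}(X)$ is a combination, with strictly positive rational coefficients, of all $R(U)$ with $U\in S(X')$ and $X'$ a child of $X$.* Indeed, the sum of these responses lies in $M_{k+1}(X)$. Subtracting a small multiple of it from $p$ leaves a point of $C_{k+1}(X)$.

*Step 2: nested grids.* We choose finite nonempty sets $P_j(X)\subseteq C_j(X)$, depending only on the $\approx_j$-class of $X$, such that $\pi_{j-1}P_j(X)=P_{j-1}(X)$. Start with $P_0(X)=\{0\}$.

For $p\in P_{j-1}(X)$, consider the affine space $\{L\in M_j(X):\pi_{j-1}L=p\}$. By (iii) it meets the open set $C_j(X)$. The intersection therefore contains a grid
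$$\Big\{L_0+\sum_{i=1}^nz_iL_i:\ z\in\{0,\dots,D\}^n\Big\},$$
where $L_1,\dots,L_n$ is a $\mathbb Q$-basis of the direction space. Let $P_j(X)$ be the union of these grids over $p$. By (i), and since $\approx_j$ refines $\approx_{j-1}$, the choice can be made once for each $\approx_j$-class.

*Step 3: trees.* Write each point of each $P_{k+1}(X)$ as in (iv), and let $\nu$ be a common denominator of all the coefficients. Let $c$ be the color of $X$. For $p\in P_{k+1}(X)$, the coefficients multiplied by $\nu$ are the child multiplicities of a tree with root color $c$, 1-type $X$ and load $\nu p$. These trees form the new set $S(X)$. By (2), the new sets satisfy
$$R_j(X)=\{\pi_j\Phi_c(\nu p):p\in P_j(X)\},$$
which gives (a).

For (b), let $X\preceq_jY$ with $j\ge1$, and let $p\in P_j(X)$. Then $p\in M_j(Y)$ by (ii), and $\pi_{j-1}p\in P_{j-1}(X)=P_{j-1}(Y)$. In the coordinates of the grid of $Y$ above $\pi_{j-1}p$, we can thus write $p=L_0+\sum_i z_i^*L_i$ with $z^*\in\mathbb Q^n$. By Lemma C.1, the map
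$$z\mapsto\pi_j\Phi_c\Big(\nu L_0+\nu\sum_i z_iL_i\Big)$$
is polynomial of degree at most $D$. Lagrange interpolation writes its value at $z^*$ as a rational combination of its values on $\{0,\dots,D\}^n$. These values belong to $R_j(Y)$. ∎

Suppose now that the GNN expresses a counting-free query $Q$ of depth $h$. Let $u_h(v)\in\mathcal T_h$ be the 1-type of the tree of walks of length at most $h$ from $v$. For $h\ge1$, its children are the types $u_{h-1}(w)$ with $w\in N(v)$.

In this tree, the neighbors of a walk of length less than $h$ end exactly at the neighbors of its endpoint. By induction, a counting-free formula of depth $s$ holds at a walk of length at most $h-s$ if and only if it holds at the endpoint. Together with Lemma A.1, this shows that $Q(v)$ equals the value of $Q$ at the root of any tree of 1-type $u_h(v)$.

If $u_h(v)\approx_{k+1}u_h(v')$, then Lemma C.2(a) provides trees of these two types with equal responses. Hence $Q(v)=Q(v')$. It remains to define the $\approx_{k+1}$-classes in $\mathrm{RGC2}_k$.

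We construct $\chi^j_{h,X}\in\Omega_{j-1}$ expressing $X\preceq_ju_h(v)$, and $\psi^j_{h,X}\in\mathrm{RGC2}_{j-1}$ expressing $X\approx_ju_h(v)$. If $X$ has color $c$, put
$$\chi^j_{h,X}=c\ \wedge\ \psi^{j-1}_{h,X}\ \wedge\bigwedge_{X'\text{ child of }X}\Diamond\chi^j_{h-1,X'},$$
omitting the middle conjunct when $j=1$. Two elements of a preordered set are equivalent exactly when they lie above the same elements. So $\psi^j_{h,X}$ can be taken to be a Boolean combination of the $\chi^j_{h,Y}$ with $Y\in\mathcal T_h$. The query $Q$ is a finite disjunction of formulas $\psi^{k+1}_{h,X}$, and hence is definable in $\mathrm{RGC2}_k$. ∎

## D Upper Bounds on Restricted Classes

### D.1 Counting without dividing

**Lemma D.1.** *Let $e\in Z_{j-1}$, let $f_1,\dots,f_n$ be $j$-terms, and let $p\ge0$. Write $N_e(v)$ for the set of neighbors of $v$ satisfying $e$. There is a query $\mathsf{Few}\in Z_j$ such that:*

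*(a) $\mathsf{Few}$ holds at $v$ whenever $(f_1,\dots,f_n)$ takes at most $p$ values on $N_e(v)$;*

*(b) for each Boolean combination $P$ of the tests $[f_i=0]$ and each integer $\kappa$, the query "$\mathsf{Few}$ holds and exactly $\kappa$ vertices of $N_e(v)$ satisfy $P$" lies in $Z_j$.*

*If $e$ and the $f_i$ have radius at most $s$, these queries have radius at most $s+1$.*

*Proof.* For $S\subseteq[n]$, put $g=\sum_{i\in S}f_i^2$, and let $n_S$ be the number of zeros of $g$ in $N_e(v)$. By inclusion–exclusion, the number of vertices of $N_e(v)$ satisfying $P$ is a fixed integer combination of the $n_S$.

Define the $j$-terms $\mu_i=A(eg^i)$ and
$$H_b=\det(\mu_{i+l})_{0\le i,l\le b},\qquad H'_b=\det(\mu_{i+l})_{1\le i,l\le b},\qquad H'_0=1.$$
Suppose $g$ takes exactly $a$ distinct nonzero values $y_1,\dots,y_a$ on $N_e(v)$, with multiplicities $c_1,\dots,c_a$. The matrix defining $H'_b$ is positive definite for $b\le a$ and singular for $b>a$. Factoring through Vandermonde matrices gives
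$$H'_a=\prod_ic_iy_i^2\prod_{i<l}(y_i-y_l)^2,\qquad H_a=n_SH'_a.$$

Let $\mathsf{Few}$ say that $H'_{p+1}=0$ for every $S$. Then (a) holds. Under $\mathsf{Few}$, the tests $[H'_b=0]$ with $b\le p$ determine $a$ for each $S$. In each of these finitely many cases, substitute $n_S=H_a/H'_a$ and clear denominators. The condition in (b) becomes the vanishing of a $j$-term. ∎

### D.2 Proof of Theorem 3.5(2)

Necessity follows from item 1. Assume $\operatorname{tr}(\mathcal C)\le2$, fix $s$, and put $r=s+1$. Choose $m\ge2$ such that no graph in $\mathcal C$ contains an $r$-subdivision of the complete $m$-ary tree of height two. Put $b=m^{r+1}+m^2+mr$.

Every ball of radius $r$ contains at most $b$ vertices of degree greater than $b$; this argument follows Gajarský et al. (2024). Otherwise, the breadth-first paths to these vertices form a tree of height at most $r$ with more than $m^{r+1}$ vertices, so some vertex has at least $m$ children. This gives $m$ paths of length at most $r$, disjoint except for their common start, that end at vertices of degree greater than $b$. Greedily choosing $m$ fresh neighbors of each end produces the forbidden subdivision.

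Now fix a vertex $v$. After $i\le s$ rounds of color refinement, at most $p_i$ colors occur within distance $r-i$ of $v$, where
$$p_0=\ell,\qquad p_{i+1}=b+p_i(b+1)^{p_i}.$$
Indeed, apart from at most $b$ vertices, a new color is determined by an old color and $p_i$ counts in $\{0,\dots,b\}$. Hence any tuple of 1-terms of radius at most $s$ takes at most $p_s$ values on $N(v)$.

It follows by induction that every GC2 formula agrees on $\mathcal C$ with a query of $Z_1$. Atoms and Boolean operations are immediate. Suppose $\phi$ agrees with $P\in Z_1$, of radius $s$. Apply Lemma D.1 with $e$ identically true and $p=p_s$. Then $\mathsf{Few}$ holds throughout $\mathcal C$, and $\Diamond_n\phi$ says that the number of neighbors satisfying $P$ is none of $0,\dots,n-1$. Proposition B.2 finishes the proof. ∎

### D.3 Proof of Theorem 3.5(3)

Let $\mathcal C$ consist of forests, with $\operatorname{tr}(\mathcal C)\le J+1$ and $J\ge1$. By item 1 and Proposition B.2, it suffices to show that each GC2 formula $\phi$ agrees on $\mathcal C$ with a query of $Z_J$.

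Let $q\ge1$ bound the depth of $\phi$. Choose $m\ge2$, at least as large as all thresholds of $\phi$, such that $\mathcal C$ contains no $q$-subdivision of the complete $m$-ary tree of height $J+1$.

Define the *rank* of a rooted tree recursively. A single vertex has rank $0$. Otherwise, let $\mu$ be the largest rank of a child. The rank is $\mu+1$ if at least $m$ children have rank $\mu$, and is $\mu$ if not.

For $i\ge1$, a lowest vertex of rank at least $i$ has at least $m$ children of rank $i-1$. By induction, a tree of rank at least $i$ contains a descending subdivision of the complete $m$-ary tree of height $i$. Hence every ball of radius $q$ in a member of $\mathcal C$, rooted at its center, has rank at most $J$.

In a tree of rank $0$, each vertex has fewer than $m$ children. Let $p_0$ be the finite number of isomorphism classes of colored trees of rank $0$ and height at most $q$.

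For an edge $xw$, let $U_s(x\to w)$ be the component of $x$ after deleting $w$, rooted at $x$ and cut at depth $s$.

**Claim.** *For $0\le j\le J$ and $0\le s\le q$, there is a function $\theta^j_s$ on directed edges of colored forests such that:*

*(a) $\theta^j_s(x\to w)$ is either the $m$-type of $U_s(x\to w)$ or $\bot$, and it is not $\bot$ if $j\ge1$ and that tree has rank at most $j$;*

*(b) $\theta^j_s(x\to w)$ is a fixed function of the values at $x$ and $w$ of finitely many $Z_j$ queries of radius at most $s$.*

*Proof.* Put $\theta^0_s=\bot$. For $j\ge1$, let $\theta^j_0(x\to w)$ be the color of $x$. We construct $\theta^j_{s+1}$ from $\theta^{j-1}_s$ and $\theta^j_s$.

Call a neighbor $y$ of $x$ *settled* if $\theta^{j-1}_s(y\to x)\ne\bot$. Let $\eta(y\to x)$ be this value if $y$ is settled, and $\theta^j_s(y\to x)$ otherwise.

Split into finitely many cases according to the values at $x$ of the queries in (b). In each case, "$y$ is settled with type $\tau$" is a $Z_{j-1}$ query of $y$, so the number of such neighbors is a $j$-term. The property $e$ of being unsettled is also in $Z_{j-1}$. Finally, $\theta^j_s(y\to x)$ is determined by tests on $j$-terms $f_1,\dots,f_n$ at $y$. Apply Lemma D.1 to $e$ and the $f_i$, with $p=p_0+m$.

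Set $\Lambda(x)=\bot$ if $\mathsf{Few}$ fails at $x$. Otherwise, let $\Lambda(x)$ record the number of neighbors with each value of $\eta$, capped at $m+1$. By the lemma, $\Lambda$ is determined by finitely many $Z_j$ queries of radius at most $s+1$. Moreover,

$(*)$ $\Lambda(x)\ne\bot$ whenever at most $m$ of the trees $U_s(y\to x)$ have rank at least $j$.

For $j\ge2$, this holds because all other neighbors are settled. For $j=1$, the other trees fall into at most $p_0$ isomorphism classes. Two neighbors with isomorphic trees are exchanged by an automorphism of the ball of radius $s+1$ around $x$, so they have the same values $f_i$. Thus at most $p_0+m$ tuples of values occur.

To define $\theta^j_{s+1}(x\to w)$, remove one occurrence of $\eta(w\to x)$ from $\Lambda(x)$ and cap the counts at $m$. Return $\bot$ if $\Lambda(x)=\bot$ or if the value $\bot$ still occurs. Otherwise the counts, together with the color of $x$, form the $m$-type of $U_{s+1}(x\to w)$, and we return it. Property (b) holds by construction.

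Suppose $U_{s+1}(x\to w)$ has rank at most $j$. Then all its children have rank at most $j$, so none has $\eta=\bot$. Fewer than $m$ of them have rank $j$, so $(*)$ applies even when $w$ is included. This proves (a). ∎

Finally, consider the label $\Lambda$ constructed for $j=J$ and $s=q-1$. For any vertex $v$ of a forest in $\mathcal C$, the ball of radius $q$ has rank at most $J$. By (a) and $(*)$, the label $\Lambda(v)$ is not $\bot$ and records no occurrence of $\bot$. Together with the color of $v$, it determines the $m$-type of the ball. Since $\phi(v)$ depends only on this ball, Lemma A.1 shows that $\phi$ agrees on $\mathcal C$ with a query of $Z_J$. ∎

## E Proof of Proposition 3.6

Let $\mathcal D$ consist of the graphs whose vertices can be partitioned into sets $P_0,F_1,P_1,F_2,P_2,\dots$ such that

- $|P_j|\le2$;
- each $F_j$ induces a forest of stars;
- every other edge joins some $F_j$ to $P_{j-1}\cup P_j$.

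Call the vertices of the sets $P_j$ *hubs*. The class is closed under subgraphs and contains all trees of height two.

An $r$-subdivision of the complete $m$-ary tree of height three meets at most $6r+1$ parts, and hence at most $12r+2$ hubs. If $m>12r+2$, one of its $m$ main subtrees avoids all hubs. That subtree would lie in a forest of stars, which is impossible. So $\operatorname{tr}(\mathcal D)=3$.

*The graph.* Fix a GNN with $k$ free iterations, with the notation of Appendix C, and let $K>D$. For $0\le j\le k+1$, let $P_j=\{s_j^0,s_j^1\}$. For $1\le j\le k+1$ and $0\le a\le K$, place in $F_j$ exactly $\binom Ka$ stars of *index* $a$, each with $K$ leaves. Join the center of such a star to $s_j^{a\bmod2}$. Join $a$ of its leaves to $s_{j-1}^0$, and the others to $s_{j-1}^1$.

The two hubs of $P_j$ have equally many neighbors in $F_j$, and equally many in $F_{j+1}$. Color each vertex by its layer $j$ and its role (hub, center or leaf), except that $s_0^0$ and $s_0^1$ receive different colors.

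*The query.* Let $\psi_0$ be the color of $s_0^0$, and put
$$\psi_j=\Diamond\Big(\mathsf{center}_j\wedge\neg\Diamond\big(\mathsf{leaf}_j\wedge\Diamond(\mathsf{hub}_{j-1}\wedge\psi_{j-1})\big)\Big).$$
By induction, $\psi_j$ holds at a hub of $P_j$ exactly when that hub is adjacent to the center of a star of index $0$ in $F_j$. So it holds at $s_j^0$ and fails at $s_j^1$. Neither the formula nor the palette depends on $K$.

*The embeddings.* We show that at each time $t$ of phase $j$:

(α) on $P_j\cup F_{j+1}\cup P_{j+1}\cup\cdots$, the embedding of a vertex depends only on its color;

(β) in the stars of $F_j$, the embeddings of the center and of the two kinds of leaves are three polynomials in the index $a$, of degree at most $D_t$.

Both hold at time $0$. Suppose they hold at time $t$. The neighbor sums in $F_j$ are then polynomials in $a$ of degree at most $D_t+1$, because the two hubs of $P_j$ have the same embedding. The neighbor sums also satisfy (α). The only case to check is $P_j$: if $p(a)$ is the embedding of a center of index $a$, then the sums at its two hubs differ by
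$$\sum_a(-1)^a\binom Ka p(a)=0.$$
So a polynomial iteration preserves (α) and (β). A free iteration preserves (α), which implies both conditions for $j+1$ at the start of the next phase.

At time $T$, the hubs $s_{k+1}^0$ and $s_{k+1}^1$ therefore have the same output, although $\psi_{k+1}$ separates them. Hence $\operatorname{div}(\mathcal D)>k$ for every $k$. ∎
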